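\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathbf{K}}
\def\S{\mathbf{S}}
\def\B{\mathbf{B}}
\def\P{\mathbf{P}}
\def\C{\mathcal{C}}
\def\A{\mathcal{A}}
\def\tr{{\rm tr}\,}
\def\co{{\rm co}\,}
\def\aff{{\rm aff}\,}

\title[Degree reduction in convex optimization]
{No efficient degree reduction in convex polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adding variables turns any polynomial program into a quadratic one. We show that no
efficient reduction of this kind exists if each constraint has to stay convex. Fix
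$d\geq2$ and $d<p\leq\infty$. With $N$ convex constraints of degree at most $d$ and any
number of additional variables, the Schatten $p$-ball of $n\times n$ matrices cannot
be approximated within a factor better than $n^{1/d-1/p-o(1)}(\log N)^{-3/2}$. Here a
constraint is any convex set defined by a bounded number of polynomial inequalities,
and the polynomials need not be concave. For even $d$ the exponent is optimal, and a
single SOS-convex inequality attains it. Hence convex polynomial programs form a strict
hierarchy by even degree, and no fixed degree simulates semidefinite programming
efficiently. We also show that $\exp(n^c)$ such constraints, together with a linear
matrix inequality of order $\exp(n^c)$, cannot approximate the polytope of fourth
moments on $\{\pm1\}^n$ within a factor $n^c$, for some $c>0$. The proofs rest on
dimension-free bounds for the asymmetry, type and cotype of convex sets of bounded
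degree.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Motivation}
Lasserre \cite{lasserre} proved that a program with SOS-convex data reduces to a
single semidefinite program (SDP). He pointed out that this SDP has a very special
structure, which a dedicated solver might exploit. In the same paper he studied convex
sets
\begin{equation}
\label{setk}
\K\,=\,\{z\::\:g_1(z)\geq0,\ldots,g_m(z)\geq0\}
\end{equation}
whose defining polynomials are not concave. In both cases convex polynomial
constraints are translated into linear matrix inequalities (LMIs).

We ask about translations {\it into} convex polynomial constraints. Can a general SDP
be rewritten with few convex constraints of low degree? Can an SOS-convex constraint
of degree $6$ be rewritten with few convex quartic ones? Without convexity, quadratic
constraints suffice in both cases. With convexity, quadratic constraints still suffice
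for many standard examples. For instance, the ball $\sum_ix_i^p\leq1$ has a
second-order cone representation of linear size for every fixed even $p$
\cite{bental}. We show that the answer to both questions is no, even if large errors
are allowed, and we determine the best possible error.

\subsection*{Background}
I. {\it Exact representations.} Fawzi \cite{fawzi1}, Averkov \cite{averkov} and
Saunderson \cite{saunderson} showed that the positive semidefinite cone has no exact
representation by second-order cones, by smaller semidefinite cones, or by cones
without long chains of faces. Their obstruction is neighborliness. It does not apply
to approximations, or to strictly convex bodies.

II. {\it Approximations.} Spectrahedra can need exponentially large approximating
linear programs; see Braun et al.\ \cite{bfps} and Fawzi \cite{fawzi2}. Song and
Parrilo \cite{song} extended such bounds to approximations by small semidefinite
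blocks. Approximation by one polynomial inequality, without additional variables, is
studied in \cite{akh,barvinok,li}. These results do not cover lifted systems of
general convex polynomial constraints. One such constraint can involve any number of
variables, and its convexity need not have a sum of squares (SOS) certificate. For the
algorithmic side of convex polynomial programming see \cite{ssw}.

III. {\it Limits of SDP.} Lee, Raghavendra and Steurer \cite{lrs} proved the first
superpolynomial lower bounds for general SDP relaxations of Boolean optimization
problems. Exponential and nearly exponential bounds have been obtained recently
\cite{bounded,kothari}. It is natural to ask whether adding convex polynomial
constraints to an SDP gets around these bounds.

\subsection*{Contribution}
Let $\B_p\subset\R^{n\times n}$ be the unit ball of the Schatten $p$-norm, that is, of
the $\ell_p$-norm of the singular values. For even $p$ it is defined by one SOS-convex
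inequality of degree $p$. For $p=\infty$ it is defined by an LMI of order $2n$.

Concerning I and II: Let $\S$ be a projection of an intersection of $N$ convex sets of
the form (\ref{setk}), each defined by at most $m$ polynomials of degree at most $d$,
where $2\leq d<p$. Suppose that $\B_p\subset\S\subset\alpha\B_p$. Theorem
\ref{thschatten} states the following.

(i) For fixed $m$ and $d$, one has $\alpha\geq n^{1/d-1/p-o(1)}(\log N)^{-3/2}$.

(ii) If each set is defined by one concave polynomial, then
$\alpha\geq c\,d^{-5}n^{1/d-1/p}(\log N)^{-3/2}$ with an absolute constant $c>0$. Here
$d$ may grow with $n$.

(iii) For even $d$, a multiple of $\B_d$ achieves $\alpha=n^{1/d-1/p}$.

So additional variables and $\exp(n^{o(1)})$ constraints improve on the obvious single
inequality by a factor $n^{o(1)}$ at most.

Concerning III: Let $\P_n$ be the convex hull of the vectors of multilinear monomials
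of degree $4$ on $\{\pm1\}^n$. Theorem \ref{thmoment} states that, for fixed $m$ and
$d$, one cannot approximate $\P_n$ within a factor $n^c$ by $\exp(n^c)$ constraints as
above {\it together with} an LMI of order $\exp(n^c)$. Concave polynomials may even
have degree $n^c$. Our exponent $c$ is small, and for LMIs alone much stronger bounds
are known. What is new is the class of constraints.

Both proofs use a principle from the extension of Jensen's inequality in
\cite{lasserre}: a linear functional that is not a probability measure may still
preserve a restricted class of convex constraints. There the class consists of
SOS-convex inequalities. Here we use random signed densities that preserve, with high
probability, {\it any} given convex set of bounded degree. This is possible because
such sets obey estimates that do not depend on the dimension (Theorems \ref{thasym}
and \ref{thtype}).

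Several ideas come from elsewhere. Hypercontractivity is used as in
\cite{fawzi2,song}. The link between polynomials, cotype and copies of $\ell_p$ goes
back to Deville \cite{deville}, who treated spaces with a separating polynomial. Our
choice of a center plays the role of the rescaling in \cite{bdp}. The functional of
Section \ref{seclmi} is a noisy version of that of Grigoriev \cite{grigoriev} and
Schoenebeck \cite{schoenebeck}, and bounded independence is also the basis of the
lower bounds in \cite{bounded}.

\section{Notation, definitions and preliminary results}

Throughout, $m\geq1$, $d\geq2$ and $N\geq2$ are integers. The letters $c$ and $C$
denote positive absolute constants, whose values may change from line to line. A
polynomial $f$ is {\it SOS-convex} if $w^T\nabla^2f(x)w$ is SOS in $(x,w)$ \cite{HN}.

\begin{defn}
A closed convex subset $\K$ of a finite-dimensional space belongs to the class
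$\C(m,d)$ if there are polynomials $g_1,\ldots,g_m$ of degree at most $d$, none of
them identically zero on $\aff\K$, whose product vanishes on the relative boundary of
$\K$.
\end{defn}

\begin{ex}
{\rm Every convex set (\ref{setk}) with $\deg g_j\leq d$ is in $\C(m,d)$: replace by
$1$ each $g_j$ that vanishes on $\aff\K$. Affine subspaces and second-order cones are
in $\C(1,2)$. Hyperbolicity cones of degree $d$ are in $\C(1,d)$. The dimension is
arbitrary in all these examples.}
\end{ex}

\subsection*{Lifts}
An {\it $(m,d)$-lift of size $N$} of a set $\S$ is a representation
\begin{equation}
\label{lift}
\S\,=\,\{x\::\:\exists\,y\mbox{ such that }(x,y)\in\K_1\cap\cdots\cap\K_N\},
\qquad\K_i\in\C(m,d).
\end{equation}
The dimension of $y$ is not restricted. We call (\ref{lift}) a {\it concave lift of
degree $d$} if $\K_i=\{g_i\geq0\}$ for concave polynomials $g_i$ of degree at most
$d$. In a lift {\it with an LMI} we allow one more constraint $\A(x,y)\succeq0$, where
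$\A$ is an affine map into the symmetric matrices of order at most $N$.

\subsection*{Functions on the cube}
The cube $\{\pm1\}^\nu$ carries the uniform measure. Let $F$ be a function on it with
values in a seminormed space. Write
\[
\chi_U(u)=\prod_{i\in U}u_i,\qquad\widehat F(U)=\E[\chi_UF],\qquad
T_\rho F=\sum_U\rho^{|U|}\widehat F(U)\chi_U,
\]
and $\Vert F\Vert_{L^q}=(\E\Vert F\Vert^q)^{1/q}$. For $0\leq\rho\leq1$, the value
$T_\rho F(u)$ is the expectation of $F(u\xi)$, where the $\xi_i$ are independent signs
of mean $\rho$. Hence Bonami's inequality \cite{bonami} holds for vector-valued $F$:
\begin{equation}
\label{bonami}
\Vert T_\rho F\Vert_{L^q}\leq\Vert F\Vert_{L^r}\qquad
\mbox{if }1<r\leq q\mbox{ and }\rho^2\leq(r-1)/(q-1).
\end{equation}
In particular $\Vert F\Vert_{L^q}\leq q^{j/2}\Vert F\Vert_{L^2}$ if $q\geq2$ and $F$
is homogeneous of degree $j$.

\subsection*{Type and cotype}
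Let $s_1,s_2,\ldots$ be independent uniform signs. For a seminormed space, let $a_k$
and $b_k$ be the least constants such that, for all vectors $v_1,\ldots,v_k$,
\[
\Big\Vert\sum_is_iv_i\Big\Vert_{L^2}\leq a_k\Big(\sum_i\Vert v_i\Vert^2\Big)^{1/2},
\qquad
\Big(\sum_i\Vert v_i\Vert^2\Big)^{1/2}\leq b_k\Big\Vert\sum_is_iv_i\Big\Vert_{L^2}.
\]
Both sequences are nondecreasing. Splitting $kl$ vectors into $k$ groups gives
$a_{kl}\leq a_ka_l$ and $b_{kl}\leq b_kb_l$. A space of type $r$ has
$a_k=O(k^{1/r-1/2})$, and a space of cotype $q$ has $b_k=O(k^{1/2-1/q})$. By Jensen's
inequality, each $L^q$-norm of $\sum_is_iv_i$ is at most $\sqrt{\pi/2}$ times that of
$\sum_i\gamma_iv_i$, where the $\gamma_i$ are independent standard Gaussian variables.

\begin{theorem}[Maurey and Pisier \cite{mp}; see {\cite[Chap.~13]{ms}}]
\label{thmp}
Let $E$ be an infinite-dimensional Banach space. Let $r$ be either the supremum of its
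types or the infimum of its cotypes. Then, for all $k$ and $\eta>0$, some subspace of
$E$ is $(1+\eta)$-isomorphic to $\ell_r^k$.
\end{theorem}

\subsection{Two preliminary results}
Convergence of sets is meant in the sense of Painlev\'e and Kuratowski.

\begin{lemma}
\label{closed}
{\rm (a)} If sets $\K_k\subset\R^\nu$ of $\C(m,d)$ converge to a set $\K$ with
nonempty interior, then $\K\in\C(m,d)$.

{\rm (b)} If $\K\in\C(m,d)$ and $\phi$ is an affine map, then
$\phi^{-1}(\K)\in\C(m,d)$.
\end{lemma}
\begin{proof}
(a) For large $k$ the set $\K_k$ has nonempty interior. Normalize the coefficient
vectors of its $m$ polynomials and pass to a subsequence along which they converge.
The limits are nonzero. Any ball around a boundary point of $\K$ meets both $\K_k$ and
its complement for large $k$, so it meets $\partial\K_k$. Hence the product of the
limit polynomials vanishes on $\partial\K$.

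(b) After restricting to affine hulls, we may assume that $\K$ and $\phi^{-1}(\K)$
have nonempty interior. Put $\phi_k=(1-1/k)\phi+z_k/k$, where $(z_k)$ is a bounded
sequence of interior points of $\K$, chosen so that no $g_j$ vanishes at $\phi_k(0)$.
Then $\phi_k^{-1}(\K)$ contains $\phi^{-1}(\K)$, and it is in $\C(m,d)$, with
polynomials $g_j\circ\phi_k$. As $\K$ is closed, these sets converge to
$\phi^{-1}(\K)$. Now apply (a).
\end{proof}

\begin{lemma}
\label{bessel}
Let $Z$ map $\{\pm1\}^\nu$ into a seminormed space, and let $U_1,\ldots,U_M$ be
distinct subsets of $\{1,\ldots,\nu\}$. Then
\[
\Big\Vert\sum_{l=1}^M\gamma_l\,\widehat Z(U_l)\Big\Vert_{L^2}
\,\leq\,a_{M^2}\,\Vert Z\Vert_{L^2}.
\]
With signs $s_l$ in place of the $\gamma_l$, the same holds with $2a_{M^2}$.
\end{lemma}
\begin{proof}
Choose $r$ with $M^2/2<2^r\leq M^2$. Two distinct characters agree on $r$ random
points with probability $2^{-r}$. So the cube has a subgroup $H$ of order at most
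$M^2$ on which the $\chi_{U_l}$ are distinct, hence orthogonal. We have
\[
\sum_l\gamma_l\widehat Z(U_l)=\E_u\,|H|^{-1/2}\sum_{h\in H}\gamma'_{u,h}\,Z(uh),
\qquad\gamma'_{u,h}:=|H|^{-1/2}\sum_l\gamma_l\,\chi_{U_l}(uh).
\]
For fixed $u$, the covariance of $(\gamma'_{u,h})_h$ is an orthogonal projection.
Adding an independent centered Gaussian vector makes it the identity, and does not
decrease the $L^2$-norm. Since standard Gaussian variables are symmetric, the term for
$u$ has $L^2$-norm at most $a_{|H|}(|H|^{-1}\sum_h\Vert Z(uh)\Vert^2)^{1/2}$.
Averaging over $u$ gives the result.
\end{proof}

\section{Convex sets of bounded degree}

For a closed convex set $\K$, write $\bar z=(1,z)$ and let $\bar\K$ be the closed
convex cone generated by $\{\bar z:z\in\K\}$. For $z,e\in\K$ define
\[
\lambda_\K(z,e)\,:=\,\inf\{\lambda\geq0\::\:\lambda\bar e-\bar z\in\bar\K\}
\,\in\,[1,\infty].
\]
A finite infimum is attained. If $e-t(z-e)\in\K$ with $t>0$, then
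$\lambda_\K(z,e)\leq1+1/t$. Conversely,
\begin{equation}
\label{reflect}
e\pm(z-e)/\lambda_\K(z,e)\,\in\,\K.
\end{equation}
If $\K\in\C(m,d)$, then $\bar\K\in\C(m+1,d)$: use the homogenized $g_j$ and the first
coordinate.

\subsection{Asymmetry}
If $X$ is uniform on the vertices of a $\nu$-dimensional simplex $\K$, then
$\lambda_\K(X,\E X)=\nu+1$. We show that bounded degree rules out such growth.

\begin{theorem}
\label{thasym}
There is a constant $A=A(m,d)$ such that
\begin{equation}
\label{asym}
\E\,\lambda_\K(X,\E X)\,\leq\,A
\end{equation}
for every $\K\in\C(m,d)$ and every random point $X\in\K$ with finitely many values.
\end{theorem}
\begin{proof}
Put $t=(m+1)d+1$, and write $v\preceq w$ if $w-v\in\bar\K$. We claim that there is
$\kappa=\kappa(m,d)$ such that, among any $v_1,\ldots,v_t\in\bar\K$, some $v_i$
satisfies
\begin{equation}
\label{dominate}
v_i\,\preceq\,\kappa\sum_{j\neq i}v_j.
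\end{equation}
Otherwise, take a counterexample for each $\kappa=k$, and let
$\Gamma_k=\{w\in\R^t:\sum_iw_iv_i\in\bar\K\}$. This cone is in $\C(m+1,d)$ and
contains $\R^t_+$. If $w\in\Gamma_k$ and $w_i<0$, then $\max_{j\neq i}w_j>k|w_i|$,
because (\ref{dominate}) fails. Hence $\Gamma_k\to\R^t_+$, and Lemma \ref{closed}
gives $\R^t_+\in\C(m+1,d)$. But a nonzero polynomial that vanishes on all facets of
$\R^t_+$ has degree at least $t$. This proves the claim.

Let $X$ take the values $z_i$ with probabilities $p_i>0$. Put $e=\E X$,
$\lambda_i=\lambda_\K(z_i,e)\leq1/p_i$ and $\Lambda=\sum_ip_i\lambda_i$. Let $W$ take
the value $\Lambda\bar z_i/\lambda_i$ with probability $p_i\lambda_i/\Lambda$. Then
$\E W=\bar e$, and for every value $w$ of $W$ the least $\lambda$ with
$w\preceq\lambda\bar e$ is $\Lambda$.

Take independent copies $W_1,\ldots,W_t$. By (\ref{dominate}) and symmetry,
$W_1\preceq\kappa\sum_{j\geq2}W_j$ with probability at least $1/t$. So for some value
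$w$, the event $\Omega=\{w\preceq\kappa\sum_{j\geq2}W_j\}$ has probability at least
$1/t$. Therefore
\[
w/t\,\preceq\,\kappa\,\E\Big[1_\Omega\sum_{j\geq2}W_j\Big]
\,\preceq\,\kappa(t-1)\,\bar e,
\]
and so $\Lambda\leq\kappa t^2$.
\end{proof}

\subsection{Type and cotype}

\begin{theorem}
\label{thtype}
For every $\epsilon>0$ there is a constant $C_1=C_1(m,d,\epsilon)$ such that every
seminorm whose unit ball is in $\C(m,d)$ satisfies
\[
a_k\leq C_1\,k^{\epsilon},\qquad b_k\leq C_1\,k^{1/2-1/d+\epsilon}
\qquad\mbox{for all }k.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{closed}(b) we may restrict to a complement of the kernel, so we consider
norms only. By submultiplicativity, the first bound follows if there is $k_0$ such
that every space of the class has $a_k\leq k^\epsilon$ for some $k\in[2,k_0]$. The
same remark applies to the second bound.

Suppose that there is no such $k_0$. Choose spaces $E_i$ of the class with
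$a_k(E_i)>k^\epsilon$ for $2\leq k\leq i$, and let $E$ be their ultraproduct along a
free ultrafilter. Then $a_k(E)\geq k^\epsilon$ for all $k$. So $E$ has infinite
dimension, and the supremum $r$ of its types is less than $2$. If the second bound
fails, we obtain in the same way an ultraproduct for which the infimum $r$ of the
cotypes exceeds $d$.

The unit ball of a finite-dimensional subspace of $E$ is a limit of linear preimages
of unit balls of the $E_i$. So by Lemma \ref{closed} and Theorem \ref{thmp}, the unit
ball $B$ of every two-dimensional subspace of every $\ell_r^k$ is in $\C(m,d)$. We
show that this is false.

Let $h$ be the squarefree part of $g_1\cdots g_m$. The plane curve $h=0$ has at most
$(md)^2$ singular points. Near any other point of $\partial B$, the boundary is an
analytic arc, and the norm is analytic. If $1\leq r<2$, the norm
$(\sum_{i=1}^k|x_1-ix_2|^r)^{1/r}$ fails to be twice differentiable at $2k$ points of
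$\partial B$. If $r=\infty$, we may take for $B$ a regular $2k$-gon. Both are
contradictions for large $k$.

Finally let $d<r<\infty$, and let $B$ be the ball of $\ell_r^2$. In suitable affine
coordinates, $\partial B$ contains the analytic arc $x_2=1-(1-x_1^r)^{1/r}$,
$0<x_1<1$, on which $x_2\sim x_1^r/r$ as $x_1\to0$. One polynomial $g_j$ vanishes on
the whole arc. So the least value of $i+rl$ over the monomials $x_1^ix_2^l$ of $g_j$
is attained twice. This gives $r=(i-i')/(l'-l)\leq d$, a contradiction.
\end{proof}

\subsection{The concave case}
The constants above come from compactness. For concave polynomials they can be made
explicit. We use two classical facts about a univariate polynomial of degree at most
$d$ that is bounded by $1$ on $[-1,1]$. Its second derivative at $0$ is at most $d^2$
in absolute value. Its value at $\pm t$, for $t\geq1$, is at most
$\cosh(d\,{\rm arccosh}\,t)\leq(2t)^d$.

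Put $\delta=1/(4d^2)$. Let $f\geq0$ be a convex polynomial of degree at most $d$ with
$f(0)=0$. Then $0\leq f(tv)\leq f(v)$ for $t\in[0,1]$. As
$d\,{\rm arccosh}(1+2\delta)\leq1$, it follows that
\begin{equation}
\label{cheb}
f(tv)\,\leq\,2f(v),\qquad-\delta\leq t\leq1+\delta.
\end{equation}

\begin{theorem}
\label{thconcave}
Let $\K=\{g\geq0\}$, where $g$ is a concave polynomial of degree at most $d$.

{\rm (a)} Inequality (\ref{asym}) holds with $A=21d^2$.

{\rm (b)} If $g(e)>0$, the seminorm with unit ball $\{v:e\pm v\in\K\}$ satisfies
$a_k\leq Cd^3$ and $b_k\leq Ck^{1/2-1/d}$.
\end{theorem}
\begin{proof}
At any point $e$ write $g(e+v)=g(e)+\ell(v)-f(v)$, where $\ell$ is linear and
$f\geq0$ is convex with $f(0)=0$.

(a) Take $e=\E X$ and $V=X-e$. Then $f(V)\leq g(e)+\ell(V)$ and $\E\,\ell(V)=0$. Hence
$\E f(V)\leq g(e)$ and $\E|\ell(V)|\leq2g(e)$. By (\ref{cheb}) and convexity,
\[
g(e-tV)\,\geq\,g(e)-(t/\delta)\,(|\ell(V)|+2f(V)),\qquad0\leq t\leq\delta.
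\]
If $g(e)=0$, take $t=\delta$. Otherwise take
$t=\delta g(e)/(g(e)+|\ell(V)|+2f(V))$. In both cases $e-tV\in\K$ and
$\E[1+1/t]\leq1+5/\delta\leq21d^2$.

(b) Normalize $g(e)=1$ and put $F(v)=f(v)+f(-v)+\ell(v)^2$. This polynomial is even
and convex, and the unit ball lies between $\{F\leq1/4\}$ and $\{F\leq3\}$. So it
suffices to treat the seminorm $|\cdot|$ with unit ball $\{F\leq1\}$.

By (\ref{cheb}) and convexity, $F(y+tv)\leq2F(y)+F(v)$ for $|t|\leq\delta/2$. Hence
\[
v^T\nabla^2F(y)\,v\,\leq\,128\,d^6\,(F(y)+1)\,|v|^2.
\]
Let $G=\sum_i\gamma_iv_i$ with $\sum_i|v_i|^2=1$. The function
$\varphi(t)=\E F(\sqrt t\,G)$ satisfies $\varphi(0)=0$ and
\[
\varphi'(t)=\tfrac12\sum_i\E\,v_i^T\nabla^2F(\sqrt t\,G)\,v_i
\,\leq\,64\,d^6\,(\varphi(t)+1).
\]
So $\varphi(t)\leq1$ at $t=1/(128d^6)$. As $|y|\leq1+F(y)$, we get $\E|G|\leq Cd^3$.
Kahane's inequality then gives $a_k\leq Cd^3$.

Next let $|y|\leq1$ and $0<|v|\leq2$. The polynomial
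$\psi(t)=\frac12(F(y+tv)+F(y-tv))-F(y)$ is even and convex, with $\psi(0)=0$ and
$\psi(t)\geq F(tv)-1$. Thus $\psi(2/|v|)\geq1$, and so
\begin{equation}
\label{uniform}
\psi(1)\,\geq\,(|v|/4)^d.
\end{equation}
Let $S_i=s_1v_1+\cdots+s_iv_i$, scaled so that $(\E|S_k|^2)^{1/2}=1/4$. Then
$|v_i|\leq1/4$ for all $i$. Let $\tau$ be the first $i$ with $|S_i|>1$, or $k$ if
there is none. By Doob's inequality, $\tau=k$ with probability at least $1/2$. Also
$|S_\tau|\leq5/4$. Summing (\ref{uniform}) over the steps up to $\tau$ gives
\[
\tfrac12\sum_i(|v_i|/4)^d\,\leq\,\E F(S_\tau)\,\leq\,(5/2)^d.
\]
H\"older's inequality now gives $b_k\leq Ck^{1/2-1/d}$.
\end{proof}

\subsection{A common center}
Consider a lift (\ref{lift}), possibly with an LMI. Let $A\geq1$ be the constant of
Theorem \ref{thasym}, or that of Theorem \ref{thconcave} if the lift is concave.

\begin{lemma}
\label{center}
Let $X$ map $\{\pm1\}^\nu$ to feasible points $(x,y)$ of the lift, and let
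$L\geq2+\log N$. There are a convex combination $e$ of the values of $X$, and
seminorms $\Vert\cdot\Vert_1,\ldots,\Vert\cdot\Vert_N$ on the span of the vectors
$X(u)-e$, such that:

{\rm (a)} If $\Vert v\Vert_i\leq1$, then $e\pm v\in\K_i$.

{\rm (b)} Each seminorm satisfies the bounds of Theorem \ref{thtype} for the class
$\C(2m,d)$. If the lift is concave, it satisfies those of Theorem
\ref{thconcave}{\rm (b)}.

{\rm (c)} The function $Z=T_{1/\sqrt L}(X-e)$ has $\Vert Z\Vert_{L^2}\leq CA$ for each
seminorm.

{\rm (d)} If there is an LMI, then $\A(X(u))\preceq4AN\,\A(e)$ for all $u$.
\end{lemma}
\begin{proof}
If there is an LMI, let $\K_0$ be its feasible set. It satisfies (\ref{asym}) with the
constant $N+1$. Indeed, if $e$ is the mean and $z$ is a value of a random point of
$\K_0$, then $\lambda_{\K_0}(z,e)\leq1+\tr(\A(e)^+\A(z))$, where $\A(e)^+$ is the
pseudoinverse. The constants of all the sets add up to at most $2AN+1$. We may assume
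$A\geq2$, so that they add up to at most $2AN$.

For a probability vector $p$ on the cube, let $e(p)=\sum_up_uX(u)$. Let $\Omega_u$ be
the closed set of all $p$ such that $\lambda_{\K_i}(X(u),e(p))\leq2AN$ for every $i$.
By (\ref{asym}), each $p$ lies in $\Omega_u$ for some $u$ in its support. So by the
Knaster--Kuratowski--Mazurkiewicz lemma, some $p^*$ lies in all the $\Omega_u$. Put
$e=\frac12(e(p^*)+\E X)$. Then
\[
\E\,\lambda_{\K_i}(X,e)\leq2A,\qquad\max_u\lambda_{\K_i}(X(u),e)\leq4AN,
\qquad i=1,\ldots,N.
\]
The second bound also holds for $i=0$, which gives (d).

Let $\Vert\cdot\Vert_i$ have the unit ball $\{v:e\pm v\in\K_i\}$. By (\ref{reflect}),
$\Vert X-e\Vert_i\leq\lambda_{\K_i}(X,e)$. So the seminorm is finite, and its ball is
in $\C(2m,d)$ by Lemma \ref{closed}(b). In the concave case, note that $e$ is a
relative interior point of the convex hull of the $X(u)$. So either $g_i(e)>0$, or
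$g_i$ vanishes on their affine hull and the seminorm is zero. This proves (a) and (b).

Finally, the two bounds above show that the $L^{1+1/L}$-norm of $X-e$ is at most
$4AN^{1/(L+1)}\leq CA$. Then (\ref{bonami}) gives (c).
\end{proof}

\section{Lifts of Schatten balls}

\begin{theorem}
\label{thschatten}
Let $2\leq d<p\leq\infty$ and $\B_p\subset\S\subset\alpha\B_p\subset\R^{n\times n}$.

{\rm (a)} For every $\epsilon>0$ there is $c_1=c_1(m,d,\epsilon)>0$ such that, if $\S$
has an $(m,d)$-lift of size $N$, then
\[
\alpha\,\geq\,c_1\,n^{1/d-1/p-\epsilon}\,(\log N)^{-3/2}.
\]

{\rm (b)} If $\S$ has a concave lift of degree $d$ and size $N$, then
\[
\alpha\,\geq\,c\,d^{-5}\,n^{1/d-1/p}\,(\log N)^{-3/2}.
\]

{\rm (c)} For even $d$, the value $\alpha=n^{1/d-1/p}$ is attained by a set defined by
one SOS-convex inequality of degree $d$.
\end{theorem}
\begin{proof}
(a) and (b). Write $|\cdot|_p$ for the Schatten norm. For each sign matrix
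$u\in\{\pm1\}^{n\times n}$, choose a feasible point $X(u)$ of the lift whose $x$-part
is $u/|u|_p$. Apply Lemma \ref{center} with $L=2+\log N$. Define the linear map
\[
\Phi(W)\,:=\,\E\,[\langle W,u\rangle\,X(u)],\qquad W\in\R^{n\times n}.
\]
The norm $|u|_p$ is invariant under sign changes of rows and columns. So the $x$-part
of $\Phi(W)$ is $\theta W$, where $\theta=\E\,|u|_p^{-1}$. As
$\E|u|_\infty\leq C\sqrt n$, we have $\theta\geq c\,n^{-1/2-1/p}$.

Fix one of the $N$ seminorms, and let $G$ be a standard Gaussian matrix. The Fourier
coefficients of degree one of $X$ are $\sqrt L$ times those of $Z$. So Lemma
\ref{bessel} gives
\begin{equation}
\label{full}
\Vert\Phi(G)\Vert_{L^2}\,\leq\,CA\sqrt L\,a_{n^4}.
\end{equation}

We now pass from $G$ to matrices of rank one. Write $G=\sum_k\sigma_kv_kw_k^T$, where
$(v_k)$ and $(w_k)$ are uniformly distributed orthonormal bases, independent of each
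other and of the singular values $(\sigma_k)$. The law of these data does not change
if the $v_k$ are multiplied by signs. Moreover $\E\sum_k\sigma_k^2=n^2$. Hence, for
independent standard Gaussian vectors $\gamma,\gamma'\in\R^n$,
\[
\E\Vert\Phi(\gamma\gamma'^T)\Vert^2=n^2\,\E\Vert\Phi(v_1w_1^T)\Vert^2
=\E\sum_k\Vert\Phi(\sigma_kv_kw_k^T)\Vert^2\leq b_n^2\,\E\Vert\Phi(G)\Vert^2.
\]
Replacing $\gamma,\gamma'$ by sign vectors $s,s'$ costs a factor $\pi/2$ in the
$L^2$-norm. The function $\Phi(ss'^T)$ is homogeneous of degree $2$. So
(\ref{bonami}) and (\ref{full}) give
\[
\Vert\Phi(ss'^T)\Vert_{L^L}\leq\tau/3,\qquad\mbox{with }\tau:=CA\,L^{3/2}\,a\,b,
\]
where $a$ and $b$ are the bounds for $a_{n^4}$ and $b_n$ from Lemma \ref{center}(b).

By Markov's inequality, $\Vert\Phi(ss'^T)\Vert_i>\tau$ with probability at most
$3^{-L}<1/N$. So for some pair $s,s'$ this happens for no $i$. Both points
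$e\pm\Phi(ss'^T)/\tau$ are then feasible, and their $x$-parts lie in $\alpha\B_p$.
Taking half their difference gives $\theta ss'^T/\tau\in\alpha\B_p$. As
$|ss'^T|_p=n$, we conclude that
\[
\alpha\,\geq\,\frac{c\,n^{1/2-1/p}}{A\,L^{3/2}\,a\,b}.
\]
For (a), insert Theorem \ref{thtype} with $\epsilon/5$. For (b), insert Theorem
\ref{thconcave}.

(c) By H\"older's inequality,
$\B_p\subset n^{1/d-1/p}\B_d\subset n^{1/d-1/p}\B_p$. We have $2|x|_d^d=\tr H^d$ with
$H=\left(\begin{smallmatrix}0&x\\x^T&0\end{smallmatrix}\right)$. The second derivative
of $\tr H^d$ in a symmetric direction $W$ is $d\,\langle W,h(L_H,R_H)W\rangle$. Here
$L_H$ and $R_H$ are left and right multiplication by $H$, and
$h(t,t')=(t^{d-1}-t'^{d-1})/(t-t')$. The binary form $h$ is nonnegative, so
$h=\sum_jh_j^2$. As $L_H$ and $R_H$ commute and are self-adjoint, the second
derivative equals $d\sum_j|h_j(L_H,R_H)W|_2^2$, which is SOS.
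\end{proof}

\begin{corollary}
Fix $m$ and $\alpha\geq1$, and consider sets $\S$ with
$\B_p\subset\S\subset\alpha\B_p$ as $n\to\infty$.

{\rm (a)} Let $p\geq4$ be even and $2\leq d<p$. Although $\B_p$ is defined by one
SOS-convex inequality of degree $p$, every $(m,d)$-lift of $\S$ has size at least
$\exp(n^{\frac23(1/d-1/p)-o(1)})$.

{\rm (b)} Let $p=\infty$. Although $\B_\infty$ is defined by an LMI of order $2n$,
every $(m,d)$-lift of $\S$ with $d$ fixed has size at least $\exp(n^{2/(3d)-o(1)})$.

{\rm (c)} Let $p=\infty$ and $\alpha>1$. A concave lift of size $n^{O(1)}$ needs
degree $\Omega(\log n/\log\log n)$, and degree $O(\log n)$ suffices.
\end{corollary}

\begin{remark}
{\rm The point $\E X+\Phi(ss'^T)/\tau$ is the integral of $X$ against the density
$1+s^Tus'/\tau$. In the range of interest $\tau$ is much smaller than $n$, so this
density is negative on about half of the cube. Still, the midpoint of this integral
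and $e$ satisfies all $N$ constraints. This is the form that Jensen's inequality takes
here.}
\end{remark}

\section{Lifts with a large LMI}
\label{seclmi}

Maximizing a multilinear quartic form on $\{\pm1\}^n$ is a linear program over
\[
\P_n\,:=\,\co\{(\chi_U(u))_{|U|=4}\::\:u\in\{\pm1\}^n\}.
\]

\begin{theorem}
\label{thmoment}
Let $c_0=1/2000$ and $N\leq\exp(n^{c_0})$. Let $\S\supset\P_n$ have a lift of size $N$
with an LMI. Assume one of the following:

{\rm (a)} It is an $(m,d)$-lift, and $n$ is large in terms of $m$ and $d$.

{\rm (b)} It is a concave lift of degree $d\leq n^{c_0}$, and $n$ is large.

\noindent
Then $\S\not\subset n^{c_0}\P_n$.
\end{theorem}

The density of the previous section does not preserve LMIs, so we add terms of higher
degree. Lemma \ref{chaos} controls these terms in the sets $\K_i$, and Lemma
\ref{smooth} deals with the LMI.

\subsection{The functional}
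Put $M=\lfloor n^{1.1}\rfloor$.

\begin{lemma}
\label{graph}
For large $n$ there are $4$-element sets $U_1,\ldots,U_M\subset\{1,\ldots,n\}$ such
that:

{\rm (a)} Any two of them share at most one element.

{\rm (b)} In any nonempty subfamily of at most $\sqrt n$ sets, some set has two
elements that lie in no other set of the subfamily.
\end{lemma}
\begin{proof}
Draw $2M$ independent uniform sets. If $j$ of them cover at most $5j/2$ elements, then
at least $3j/2$ of their $4j$ elements repeat an earlier one. For $j\leq\sqrt n$, the
expected number of such subfamilies is at most
\[
(6M/j)^j\,2^{4j}\,(5j/n)^{3j/2}\,\leq\,(Cn^{-0.15})^j.
\]
So with high probability there is none. Then, in any subfamily of $j\leq\sqrt n$ sets,
more than $5j-4j=j$ elements are covered exactly once. This gives (b). The expected
number of pairs violating (a) is $O(M^2/n^2)=o(M)$. Delete one set from each such
pair, and keep $M$ of the remaining sets.
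\end{proof}

For $J\subset\{1,\ldots,M\}$, let $\partial J$ be the symmetric difference of the sets
$U_l$, $l\in J$. Let $D\leq\sqrt n/2$. By (b), the sets $\partial J$ with $|J|\leq D$
are distinct. For a function $X$ on $\{\pm1\}^n$, for $s\in\{\pm1\}^M$ and for
$\beta>0$, define
\begin{equation}
\label{functional}
Y_j(s):=\sum_{|J|=j}\chi_J(s)\,\widehat X(\partial J),\qquad
Y(s):=\sum_{j=0}^D\beta^j\,Y_j(s).
\end{equation}
Then $Y_0=\E X$, and $Y(s)$ is an affine combination of the values of $X$.

\begin{lemma}
\label{chaos}
Let $Z=T_{1/\sqrt L}(X-e)$ take values in a seminormed space, where $L\geq1$ and $e$
is constant. Then
\[
\Vert Y_j\Vert_{L^2}\,\leq\,(C\,j^9L^2\,a_{M^2})^j\,\Vert Z\Vert_{L^2},
\qquad1\leq j\leq D.
\]
\end{lemma}
\begin{proof}
Order the elements of each $U_l$. A tuple $(l_1,\ldots,l_j)$ of distinct indices then
assigns an element of $\{1,\ldots,n\}$ to each of $4j$ positions, four for each {\it
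slot} $k=1,\ldots,j$. The {\it shape} of the tuple is the partition of the positions
according to equality of their elements. There are at most $(4j)^{4j}$ shapes, and
$j!\,Y_j$ is the sum over all shapes $\pi$ of
\[
Y_\pi\,:=\sum_{(l_1,\ldots,l_j)\mbox{ \scriptsize of shape }\pi}
s_{l_1}\cdots s_{l_j}\,\widehat X(\partial\{l_1,\ldots,l_j\}).
\]
Fix a shape $\pi$ that occurs, with $r\leq4j$ classes. The size of
$\partial\{l_1,\ldots,l_j\}$ depends only on $\pi$ and lies in $[1,4j]$. So we may
replace $\widehat X$ by $\widehat Z$ at the cost of a factor at most $L^{2j}$.

We first reduce to a sum over a product set. Color the indices $l$ with the slots, and
the elements of $\{1,\ldots,n\}$ with the classes of $\pi$, all uniformly and
independently. Let $E_k$ be the set of indices $l$ of color $k$ such that the four
elements of $U_l$ have the colors of the four positions of slot $k$. A tuple of shape
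$\pi$ lies in $E_1\times\cdots\times E_j$ with probability exactly $j^{-j}r^{-r}$.

Conversely, a tuple of this product has shape $\pi$ if and only if consecutive
positions within each class carry the same element. The indicator of $i=i'$ is
$\E\,\eta_i\eta_{i'}$ for a uniform $\eta\in\{\pm1\}^n$. Use an independent $\eta$ for
each required equality. The indicator of shape $\pi$ then becomes an average of
products $\omega_1(l_1)\cdots\omega_j(l_j)$ with $\omega_k(l)=\pm1$. These signs can
be absorbed into $s$, because the $E_k$ are disjoint. Therefore
\[
\Vert Y_\pi\Vert_{L^2}\leq L^{2j}j^j(4j)^{4j}\max\,
\big\Vert\E_u[Z\,P_1\cdots P_j]\big\Vert_{L^2},\qquad
P_k:=\sum_{l\in E_k}s_l\,\chi_{U_l}(u),
\]
where the maximum is over the colorings.

Apply Lemma \ref{graph}(b) repeatedly to a tuple of shape $\pi$. It lets us renumber
the slots so that two positions of slot $k$ lie in classes that contain no position of
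an earlier slot. Let $V_k$ be the set of elements that have one of these two colors.
Then $P_1,\ldots,P_{k-1}$ do not depend on the variables $u_i$, $i\in V_k$. By Lemma
\ref{graph}(a), the pairs $U_l\cap V_k$, $l\in E_k$, are distinct.

Put $Z_j=Z$, and let $Z_{k-1}$ be the average of $Z_kP_k$ over the variables $u_i$,
$i\in V_k$. Then $\E_u[ZP_1\cdots P_j]=\E_uZ_0$. The function $Z_k$ does not depend on
the signs $s_l$, $l\in E_k$. Fix all variables except these signs and the $u_i$,
$i\in V_k$. Then $Z_{k-1}=\sum_{l\in E_k}\pm s_l\widehat{Z_k}(U_l\cap V_k)$, and Lemma
\ref{bessel} applies. Integrating over the fixed variables gives
$\Vert Z_{k-1}\Vert_{L^2}\leq2a_{M^2}\Vert Z_k\Vert_{L^2}$. Iterate, and sum over the
shapes.
\end{proof}

\subsection{An approximate SOS representation}
Eskenazis and Ivanisvili \cite[Theorem 11]{ei} proved the following estimate. If a
scalar function $f$ has no Fourier coefficient of degree less than $r$, and
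$0<\sigma<1$, then
\[
\Vert T_\sigma f\Vert_{L^{4/3}}\leq\Big(\frac{1-\eta}{1+\eta}\Big)^r
\Vert f\Vert_{L^{4/3}},\qquad\eta=\Big(\frac{1-\sigma}{1+\sigma}\Big)^{3/2}.
\]
By duality, every real function $h$ with $|h|\leq1$ admits a real function $h'$ of
degree less than $r$ such that
\begin{equation}
\label{approx}
\Vert T_\sigma h-h'\Vert_{L^4}\,\leq\,\exp(-2\eta r).
\end{equation}
Below, matrices carry the Frobenius norm.

\begin{lemma}
\label{smooth}
Let $L$ be a large integer and $0<\beta\leq1/3$. Let $\Pi$ map $\{\pm1\}^M$ to
symmetric matrices of order at most $N$, with $0\preceq\Pi\preceq I$. Then there is a
sum $Q$ of squares of symmetric matrix polynomials of degree at most $L^3$ such that
\[
\Vert T_\beta\Pi-Q\Vert_{L^2}\,\leq\,5N^2\,4^{-4L}.
\]
\end{lemma}
\begin{proof}
Put $k=4L$ and $\sigma=\exp(-1/k)$. Starting from $\Pi_0=\Pi$, define
\[
G_i=T_\sigma\Pi_i,\qquad\Pi_{i+1}=4(G_i-G_i^2).
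\]
All these matrices lie between $0$ and $I$. Since
$T_\sigma\Pi_i=G_i^2+\Pi_{i+1}/4$, induction gives
\begin{equation}
\label{iteration}
T_\sigma^k\,\Pi\,=\,\sum_{i=0}^{k-1}4^{-i}\,T_\sigma^{k-1-i}(G_i^2)+4^{-k}\,\Pi_k.
\end{equation}
Apply (\ref{approx}) to the entries of $\Pi_i$, with $r=L^3$. As
$\eta\geq(3k)^{-3/2}$, the error is at most $4^{-k}$ for large $L$. We obtain
symmetric matrices $H_i$ of degree at most $L^3$ with
$\Vert G_i-H_i\Vert_{L^4}\leq N4^{-k}$. Hence
$\Vert G_i^2-H_i^2\Vert_{L^2}\leq3N^24^{-k}$.

In (\ref{iteration}), replace $G_i$ by $H_i$, drop the last term, and apply
$T_{\beta/\sigma^k}$. The result $Q$ satisfies the stated bound. It is a sum of
squares of the required kind, because $T_\rho(H^2)(s)$ is an average of the squares
$H(s\xi)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thmoment}}
For each $u\in\{\pm1\}^n$, choose a feasible point $X(u)$ whose $x$-part is
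$(\chi_U(u))_{|U|=4}$. Put
\[
L=\lceil n^{c_0}\rceil+2,\qquad D=2L^3,\qquad\beta=n^{-0.04}.
\]
Take $e$ and the seminorms from Lemma \ref{center}, and define $Y$ by
(\ref{functional}). In both cases of the theorem, for large $n$, we have
$A\leq n^{0.002}$, and $a_{M^2}\leq n^{0.008}$ for each seminorm. We show that for
some $s$ the point $z(s)=\frac12(e+Y(s))$ is feasible and projects outside
$n^{c_0}\P_n$.

{\it The sets $\K_i$.} Note that $D^9L^{5/2}\leq Cn^{0.015}$. By (\ref{bonami}) and
Lemma \ref{chaos}, for each seminorm,
\[
\Vert Y-\E X\Vert_{L^L}\,\leq\,CA\sum_{j=1}^D
\big(C\beta\,D^9L^{5/2}a_{M^2}\big)^j\,\leq\,1/3.
\]
So with probability at least $1-N3^{-L}\geq8/9$, all $N$ seminorms of $Y(s)-\E X$ are
at most $1$. In that case $e+Y(s)-\E X$ lies in every $\K_i$. So does $z(s)$, which is
the midpoint of this point and $\E X$.

{\it The LMI.} By Lemma \ref{center}(d), all the matrices $F(u):=\A(X(u))$ vanish on
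the kernel of $\A(e)$. After removing this kernel and applying a congruence, we may
assume that $\A(e)=I$ and $0\preceq F\preceq4AN\,I$.

Let $\Pi(s)$ be the orthogonal projection onto the span of the eigenvectors of
$\A(Y(s))$ with negative eigenvalues. Let $R$ be the part of degree at most $D$ of
$T_\beta\Pi$, and put $s(u)=(\chi_{U_l}(u))_{l\leq M}$. Then
\[
\E_s\,\tr\big(\Pi(s)\A(Y(s))\big)
=\sum_{|J|\leq D}\beta^{|J|}\,\tr\big(\widehat\Pi(J)\widehat F(\partial J)\big)
=\E_u\,\tr\big(R(s(u))F(u)\big).
\]
Take $Q$ from Lemma \ref{smooth}. It has degree at most $D$, so $R-Q$ is the part of
degree at most $D$ of $T_\beta\Pi-Q$. Since the sets $\partial J$ are distinct, the
substitution $s=s(u)$ preserves its $L^2$-norm. Moreover $\tr(Q(s(u))F(u))\geq0$.
Hence the expression above is at least
\[
-5N^2\,4^{-4L}\cdot4AN^{3/2}\,=\,-o(1).
\]
By Markov's inequality, $\A(Y(s))\succeq-I$ with probability $1-o(1)$. In that case
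$\A(z(s))\succeq0$.

{\it The objective.} Let $w_s(x)=\sum_ls_lx_{U_l}$. By Hoeffding's inequality and a
union bound over the $2^n$ points $u$, we have $|w_s|\leq2\sqrt{nM}$ on $\P_n$ with
probability $1-o(1)$. The $x$-part of $e$ lies in $\P_n$. The coordinate $x_{U_l}$ of
$Y(s)$ is $\beta s_l$, because $\partial J=U_l$ only for $J=\{l\}$.

For large $n$, all three events hold for some $s$. The $x$-part of $z(s)$ then lies in
$\S$, and $w_s$ is at least $\beta M/2-\sqrt{nM}$ there. So $\S\subset\alpha\P_n$
forces
\[
\alpha\,\geq\,\tfrac14\beta\sqrt{M/n}-\tfrac12\,\geq\,n^{0.01}/5\,>\,n^{c_0}.
\]
This completes the proof.\qed

\section{Conclusion}
In convex optimization the degree of the constraints cannot be traded for a moderate
number of additional variables and constraints. Each even degree $p\geq4$ contains an
explicit SOS-convex constraint that is out of reach of lower degrees, and no fixed
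degree captures semidefinite programming. So for fixed degree, the reduction of
SOS-convex programs to SDP in \cite{lasserre} has no efficient converse by lifts.

Our arguments need each constraint to be convex on its own, and the constants for the
class $\C(m,d)$ are not explicit. We do not know whether the same bounds hold for a
set (\ref{setk}) that is convex only as a whole and is defined by polynomially many
inequalities of fixed degree. We also do not know the optimal dependence on $\log N$
in Theorem \ref{thschatten}.

\end{document}
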